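# ARA*: Lower Bounds on the Reuse of Search Effort

Claude

*Autonomous unpublished manuscript*

## Abstract

ARA\* runs weighted A\* with $k$ decreasing inflation factors and carries its search tree from each iteration to the next. It expands a state at most once per iteration, so a run that visits $n$ states makes at most $kn$ expansions. We show that this is optimal in the worst case among forward searches with comparable memory. Take any schedule of up to order $n/\log^2 n$ factors, of polynomial precision, in a fixed closed interval above 1. We construct directed graphs with consistent heuristics on which ARA\* visits at most $n$ states, while every forward search with $O(n)$ words of memory needs $\Omega(kn)$ expansions to meet ARA\*'s final sub-optimality bound. The result is unconditional and covers randomized algorithms. The graphs contain states of large out-degree. For out-degree three and unrestricted memory, we show that a polynomial improvement on running time $kn$ would give an exponential improvement on exhaustive search for general circuit satisfiability.

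**Keywords:** anytime search, weighted heuristics, re-expansions, lower bounds, time–space tradeoffs

## 1 Introduction

An anytime planner solves the same problem repeatedly to higher standards, and its efficiency depends on how much work it can avoid repeating. The ARA\* algorithm of Likhachev, Gordon and Thrun [11] keeps its cost estimates between iterations and expands only states whose estimates have improved. Its authors prove that no state is expanded twice within an iteration. Over $k$ iterations this still allows $k$ expansions of each of the $n$ states visited. Perfect reuse would reach the same sub-optimality bound with about $n$ expansions.

There are reasons to hope for nearly perfect reuse. In one experiment in [11], a whole anytime run takes only 3% longer than a single A\* search. Later algorithms organize the repeated work differently [7, 16, 18], and Chen and Sturtevant [2] characterize priority functions that need no reopening for a fixed bound. Most suggestively, Helmert et al. [8] reduced two other re-expansion overheads, those of IDA\* and of search with inconsistent heuristics, to a logarithmic factor.

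We prove that the overhead of ARA\* admits no such remedy within its memory budget. If the final inflation factor exceeds 1, then any forward search with a constant multiple of ARA\*'s memory needs $\Omega(kn)$ expansions in the worst case. The competitor may know the schedule, skip all intermediate solutions, expand states that ARA\* never sees, and compute for free. It only has to output one path that meets the last bound.

The closest lower bounds we know are of a different kind. Martelli's examples [13] force re-expansions on a particular algorithm. Dechter and Pearl [3] identify states that every optimal search must expand, but this gives only one expansion per state. Mahanti et al. [12] show that best-first admissible tree searches cannot always match A\* within a constant factor when they have asymptotically *less* memory. To our knowledge, no superlinear bound in $n$ was known for arbitrary algorithms that have room to store all $n$ states.

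The proof shows that ARA\* can be programmed. Its CLOSED list provides negation, and its INCONS list provides memory between iterations. With these it simulates nets in the style of McCulloch and Pitts [14]. Computing with the marks left by a search goes back to Reif's work on depth-first search [15], and Disser and Skutella [4] similarly hide hard computations in runs of the simplex method. The program we run is a chain of lookups in a large random table, an idea from memory-bound and memory-hard functions [5, 1] and bounded-storage cryptography [17]. Its analysis uses the leftover hash argument [9].

Section 2 describes the model, the construction and the results. Section 3 discusses their scope. The appendix contains the full proofs.

## 2 The Lower Bounds

### 2.1 Forward Search with Bounded Memory

An *instance* is a finite directed graph with positive integer edge costs, states $s_{start}$ and $s_{goal}$, and a nonnegative consistent heuristic $h$. Thus $h(s_{goal})=0$ and $h(s)\le c(s,s')+h(s')$ on every edge. A path from start to goal is *$\epsilon$-suboptimal* if it costs at most $\epsilon$ times the optimum. A search *visits* the start and every successor of a state it expands. Logarithms are to base 2.

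For integers $E\ge2$ and $q\ge1$, an *$(E,q)$-schedule* is a sequence $\epsilon_1>\dots>\epsilon_k$ of $k\ge2$ multiples of $1/q$ in $[1+1/E,\,E]$. For example, going from 3 to 1.1 in steps of 0.02, as in [11], is a $(10,50)$-schedule.

A *forward search with $S$ bits of memory* works in steps. In each step it chooses any state, receives that state's successors and edge costs, and rewrites its $S$ bits. Each step counts as one expansion. At the end it outputs a path. Its choices, updates and output may use unlimited computation, the step number, and a read-only random string. It knows the state names, the heuristic and the schedule in advance. It learns the edges by expansions.

ARA\* is such a search. If it visits $n$ states, and names and costs have $O(\log n)$ bits, then it needs $O(n\log n)$ bits of memory.

### 2.2 ARA* as a Computing Device

Shortest-path propagation naturally computes an OR: a state gets a good $g$-value if some predecessor offers one. ARA\* can also compute a NOT. Suppose a state $z$ with a low heuristic value receives a bad offer just before a good one. Inflation makes $z$ so attractive that it is expanded at once with the bad value. The good offer then finds $z$ closed and goes no further. One signal has suppressed another.

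A closed state whose value improves enters INCONS. If its heuristic value is very low, it is expanded at the very beginning of the next iteration, and so it is closed before that iteration's signal arrives. This passes one bit from each iteration to the next.

Finally, a chain of states with high heuristic values acts as a clock. Each decrease of $\epsilon$ releases one of them, and the paths through it are cheap enough to make the previous iteration's values obsolete.

### 2.3 The Hard Instances

The edges among $O(n)$ states encode a random table too large for the competitor's memory. In each iteration ARA\* follows an address through a large tree to a leaf. The edges out of this leaf encode a random key. ARA\* hashes the table with the key, and the result is the next address. Only the last leaf in this chain has a cheap route to the goal.

The competitor is unlikely to find a key before computing its address. Once it has the key, it must reread a constant fraction of the table to obtain the next address. It therefore pays again for every iteration.

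### 2.4 Statement of the Results

The first theorem concerns a competitor with $b$ words of $\log n$ bits for each of the $n$ states. All statements about ARA\* hold under any tie-breaking rule.

**Theorem 1** *There is an absolute constant $c_0>0$ such that the following holds for every $E$ and all sufficiently large $n$. Fix an $(E,q)$-schedule with $q\le n^E$ and length $k\le c_0n/\log^2n$, and let $2\le b\le\sqrt n$. There is a distribution over instances such that:*

1. *The number of states, the costs and the heuristic values are at most $n^{O(1)}$, with an exponent depending only on $E$.*
2. *On every instance, ARA\* visits at most $n$ states.*
3. *Every forward search with $bn\log n$ bits of memory that makes at most*
$$\frac{c_0\,kn}{b\log b}$$
*expansions outputs an $\epsilon_k$-suboptimal path with probability $O(1/\log^2n)$.*

For each constant $b$, this matches the upper bound $kn$ that follows from [11, Theorem 2]. Taking $b$ of order $\sqrt{k/\log k}$ shows further that no forward search can always manage with $o(n\sqrt{k/\log k})$ expansions and that many words of memory.

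With enough memory, an algorithm can store every successor list and avoid re-expansions altogether. It may still have to process the stored edges repeatedly. The second theorem concerns this cost. Let $\omega$ bound the bit length of state names and numbers. On graphs of bounded out-degree with $k\le n^\alpha$, ARA\* takes time $n^{1+\alpha}\omega^{O(1)}$.

**Theorem 2** *Fix rationals $0<\delta\le\alpha\le1$. Consider instances of out-degree at most three on which ARA\*, with the schedule $\epsilon_i=3-i/k$ and $k\le n^\alpha$, visits at most $n$ states. Suppose a randomized algorithm, given $n$, $k$, $\omega$ and oracles for successors and $h$, finds a 2-suboptimal path on every such solvable instance with probability at least $2/3$ in time $n^{1+\alpha-\delta}\omega^{O(1)}$. Then satisfiability of Boolean circuits with $\nu$ inputs and size $s\ge\nu$ can be decided in randomized time $2^{(1-\delta/2)\nu}s^{O(1)}$.*

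The conclusion covers circuits of arbitrary size and depth. As far as we know, the recently announced subexponential algorithms for bounded-width CNF formulas (see [10]) do not yield it.

## 3 Scope of the Bounds

Two hypotheses of Theorem 1 reflect real obstacles. The first is the memory limit, since storing all successor lists reduces the number of expansions to $n$. For the same reason, the degrees in a hard instance must grow with $b$. The second is $\epsilon_k>1$. A run ending at $\epsilon=1$ must expand every state whose optimal $g$-value plus heuristic is below the optimal cost [3]. A single A\* search expands these states once each and, apart from ties, no others.

The remaining restrictions come from our construction. Some states in Theorem 1 have out-degree of order $n$. The graphs are directed, and the competitor cannot ask for predecessors. The instances are designed for the schedule, so the theorems are compatible with the small overheads observed in practice.

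## 4 Conclusions

Among forward searches with comparable memory, one expansion per state per iteration is the right worst-case price for ARA\*'s final bound, for the schedules covered by Theorem 1. A better guarantee in terms of $n$ must use more memory, other access to the graph, or structure in the domain. We leave open whether undirected graphs or grids provide enough structure.

## A The Proofs

### A.1 The ARA* Procedure

We use the algorithm of [11]. Initially $g(s_{start})=0$, all other $g$-values are infinite, and OPEN $=\{s_{start}\}$. For $i=1,\dots,k$, *call $i$* uses $f(s)=g(s)+\epsilon_ih(s)$ and proceeds as follows.

1. Move INCONS into OPEN and empty CLOSED.
2. While some state in OPEN has $f$-value below $f(s_{goal})$, move a state $s$ of least $f$-value from OPEN to CLOSED and expand it. The expansion *offers* $g(s)+c(s,s')$ to each successor $s'$. An offer below $g(s')$ replaces it. In that case $s'$ enters INCONS if it is closed, and OPEN otherwise.
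3. Publish the current path to the goal.

The path published by call $i$ is $\epsilon_i$-suboptimal [11, Theorem 1].

### A.2 Notation

**Nets.** A *net* is a finite set of *neurons*, each with a level in $\{0,\dots,d\}$, where $d\ge1$. It runs in rounds $1,\dots,k$. Nothing fires in round 0.

- A neuron $w$ of level 0 is a *source*. It has a round $\rho(w)$ and at most one *delayed inhibitor*, which may be any neuron. It fires in round $i$ iff $i=\rho(w)$ and no delayed inhibitor of it fired in round $i-1$.
- Every other neuron has sets of *excitors* and *inhibitors*, all of lower level. It fires in a round iff some excitor and no inhibitor fires in that round.

Some neurons are *terminal*. The net *halts* in the first round $i^*$ in which a terminal neuron fires. A neuron is *touched* if it is a source or if one of its excitors or inhibitors fires in some round $i\le i^*$. The *extent* of a halting net is the number of neurons that are touched or have a touched excitor or inhibitor.

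**Constants.** Given a net and an $(E,q)$-schedule, put $A=2E+3$ and
$$\sigma_j=A^{d+2-j}\quad(1\le j\le d+1),\qquad \sigma_0=2\sigma_1,$$
$$\Delta=(E+3)\sigma_1,\qquad D=q(\Delta+3),\qquad P=q(D+\Delta),$$
$$B_i=\epsilon_1P+1-(i-1)\Delta,\qquad H=qE(B_1+D).$$
Since $(1+1/E)(1-2/A)>1$ and $\epsilon_i-1\ge1/q$, we have
$$\epsilon_i(\sigma_j-2\sigma_{j+1})>\sigma_j\quad(1\le j\le d),\tag{1}$$
$$D+\Delta-\epsilon_iD\le-3.\tag{2}$$

**The graph of a net.** There are states $p_1=s_{start},p_2,\dots,p_k$, $s_{exit}$ and $s_{goal}$. Each neuron $w$ contributes two *ports* $x_w,y_w$ and a *body* $z_w$. We also count $s_{exit}$ as a port. Set $h(p_i)=H+P$ and $h(s_{goal})=0$. The other states have the following heuristic values and *nominal values*.

| State | $h$ | Nominal value |
|---|---|---|
| $x_w$, $y_w$, for $w$ of level $j\ge1$ | $H$ | $-\sigma_j$, $-\sigma_j-1$ |
| $z_w$, for $w$ of level $j\ge1$ | $H-(\sigma_j-2\sigma_{j+1})$ | $-2\sigma_{j+1}$ |
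| $x_w$, $y_w$, for a source $w$ | $H$ | $-1$, $-2$ |
| $z_w$, for a source $w$ | $H-D$ | $-2\sigma_1$ |
| $s_{exit}$ | $H$ | $-1$ |

The body $z_u$ has an edge to $x_w$ if $u$ is an excitor of $w$, to $y_w$ if it is an inhibitor, and to both if it is the delayed inhibitor. It has an edge to $s_{exit}$ if $u$ is terminal. Each of these edges costs the nominal value of its head minus that of its tail. The other edges are as follows.

| Edge | Cost |
|---|---|
| $x_w\to z_w$, $y_w\to z_w$, for $w$ of level $j\ge1$ | $\sigma_j-2\sigma_{j+1}$, $\sigma_j+1$ |
| $x_w\to z_w$, $y_w\to z_w$, for a source $w$ | $D+1$, $D+3$ |
| $p_i\to z_w$, for a source with $\rho(w)=i$ | $\epsilon_iP+1-2\sigma_1$ |
| $p_i\to p_{i+1}$, for $i<k$ | $(\epsilon_i-\epsilon_{i+1})P-\Delta$ |
| $p_i\to s_{goal}$, for $i<k$ | $\epsilon_i(P+H)+1$ |
| $s_{exit}\to s_{goal}$ | $H$ |

During call $i$ we use the shifted quantities
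$$\gamma(s)=g(s)-B_i,\qquad F(s)=\gamma(s)+\epsilon_i(h(s)-H).$$
Comparing $F$-values is equivalent to comparing $f$-values. For ports, $F=\gamma$. Passing to the next call adds $\Delta$ to every $\gamma$. Below, values and offers are measured by $\gamma$.

### A.3 Proofs

Section A.3.1 shows that ARA\* simulates the net, and Section A.3.2 builds two components of nets. Section A.3.3 analyzes the hash function. Sections A.3.4 and A.3.5 prove the two theorems.

#### A.3.1 Simulation of a net

**Lemma 3** *The graph of a net is an instance. Its costs and heuristic values are integers at most $(qE)^{O(1)}A^d$.*

**Proof:** The size bound follows from the definitions. Integrality holds because $q$ divides $P$ and $H$. The heuristic is nonnegative because $H\ge D\ge\sigma_1$.

An edge out of a body of level $j$ costs at least $\sigma_{j+1}-1>0$, and $p_i\to p_{i+1}$ costs at least $D$. The heuristic does not decrease along these edges. Along $p_i\to z_w$ it decreases by $P+D$. The cost covers this decrease, since $(\epsilon_i-1)P\ge D+\Delta\ge D+2\sigma_1$. For each remaining edge, the tables show that the decrease is positive and at most the cost. ■

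We say that call $i$ *starts properly* if the following hold after its step 1.

- **(I1)** The state $p_i$ is in OPEN with $F(p_i)=-1$. No other $p_j$ is in OPEN, those with $j>i$ are unvisited, and $F(s_{goal})>0$.
- **(I2)** Every port and body has $\gamma>E\sigma_1$.
- **(I3)** Each source $w$ with $\rho(w)\ge i$ has $\gamma(z_w)\ge D+\Delta$. Its body is in OPEN iff its delayed inhibitor fired in round $i-1$, and in that case $\gamma(z_w)=D+\Delta$.

Call 1 starts properly. By (I2), all ports and all bodies of non-sources begin such a call with $F>0$.

The *active phase* of the call lasts until $s_{exit}$ is selected or no state in OPEN has $F<0$. Expanding $p_i$ offers the nominal value to the sources of round $i$. If $i<k$, it also sets $F(s_{goal})=0$ and $F(p_{i+1})\ge D-1>0$. Hence no other $p_j$ is expanded in the phase, $F(s_{goal})\ge0$ throughout the phase, and the call cannot end before the phase does.

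In the next three lemmas, call $i$ is assumed to start properly.

**Lemma 4** *During the active phase, the value of each port and body is either nominal or nonnegative. It is nonnegative until $p_i$ is expanded. Ports are expanded only at their nominal values.*

**Proof:** We use induction over expansions. A port expanded in the phase has $\gamma=F<0$, so its value is nominal. It offers its body the nominal value, $0$, $D$ or $D+1$. A body with nominal value makes nominal offers, and a body with nonnegative value makes positive offers. The first negative offer to a port or body therefore comes from $p_i$, whose offers to bodies are nominal. ■

In particular, $p_i$ is expanded in the phase. For $0\le j\le d$, let $\theta_j$ be the first moment after that expansion at which every state in OPEN has $F>-\sigma_j$. The phase does not end before $\theta_j$, because $F(s_{exit})\ge-1$. Before $\theta_j$, no port of a source or of a neuron of level above $j$ is expanded, since their nominal values exceed $-\sigma_j$.

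**Lemma 5** *Let $w$ have level $j$. If $w$ fires in round $i$, then $z_w$ is expanded at its nominal value by time $\theta_j$. Otherwise $z_w$ is not expanded at its nominal value in the active phase.*

**Proof:** We use induction on $j$. A source body can receive its nominal value only from $p_i$, so for $j=0$ we may assume $\rho(w)=i$. If the delayed inhibitor fired in round $i-1$, then (I3) and (2) place $z_w$ in OPEN with $F\le-3$. It is expanded before $p_i$, at a positive value, and cannot be expanded again in this call. Otherwise $z_w$ starts outside OPEN and receives no offer before $p_i$ is expanded. It then enters OPEN at its nominal value, with $F<-\sigma_0$, and is expanded by time $\theta_0$.

Now let $j\ge1$. By induction and Lemma 4, $x_w$ receives its nominal value in the phase iff some excitor fires. In that case it is in OPEN at time $\theta_{j-1}$ and is expanded by time $\theta_j$. The same holds for $y_w$ and the inhibitors. The body keeps its initial value, and remains unexpanded, until one of these ports is expanded.

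Suppose an inhibitor fires. Then $y_w$ is expanded before $x_w$ can be, and it lowers $\gamma(z_w)$ to $0$. By (1),
$$F(z_w)=-\epsilon_i(\sigma_j-2\sigma_{j+1})<-\sigma_j\le F(x_w).$$
So $z_w$ is also expanded before $x_w$ can be. Its only expansion in this call is at value $0$.

If an excitor fires and no inhibitor does, then $x_w$ gives $z_w$ its nominal value. Now $F(z_w)<-\sigma_j$ by (1), so $z_w$ is expanded by time $\theta_j$. If neither kind of input fires, $z_w$ is not expanded in the phase. ■

**Lemma 6** *If $i<k$ and no terminal neuron fires in round $i$, then call $i$ ends with its active phase, and call $i+1$ starts properly.*

**Proof:** By Lemmas 4 and 5, $s_{exit}$ never has a negative value in the phase. So the phase ends with no negative $F$-value in OPEN. Since $F(s_{goal})=0$, the call ends too.

In the next call, $\gamma(p_{i+1})=-1-\epsilon_{i+1}P$ and $F(s_{goal})=\Delta+(\epsilon_i-\epsilon_{i+1})H$. This gives (I1). By Lemma 4, every port and body starts that call with value at least $\Delta-2\sigma_1>E\sigma_1$. This gives (I2).

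For (I3), consider a source with $\rho(w)>i$. If $z_w$ began call $i$ in OPEN, it was expanded before $p_i$, by (2). Thus $z_w$ is in neither OPEN nor INCONS when $p_i$ is expanded. If no delayed inhibitor of $w$ fires in round $i$, then $z_w$ receives no offer, and (I3) persists.

Otherwise both ports of $w$ are in OPEN at their nominal values at time $\theta_d$. The port $y_w$ is expanded first and lowers $\gamma(z_w)$ to $D+1$. If $z_w$ is not already closed, it enters OPEN with $F\le-3$ and is expanded before $x_w$. Next $x_w$ lowers $\gamma(z_w)$ to $D$, which places $z_w$ in INCONS. It therefore starts call $i+1$ in OPEN with value $D+\Delta$. ■

**Theorem 7** *Suppose a net halts in round $i^*\le k$ and has extent $N$. On its graph, ARA\* visits at most $3N+k+2$ states. A path to the goal exists, and every $\epsilon_k$-suboptimal path ends with $z_u,s_{exit},s_{goal}$ for some terminal neuron $u$.*

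**Proof:** By Lemma 6, calls $1,\dots,i^*$ start properly. In call $i^*$, Lemma 5 shows that $s_{exit}$ receives value $-1$. The active phase therefore ends with its selection, and its expansion sets
$$g(s_{goal})=B_{i^*}-1+H<B_1+H.$$
In this and every later call, all other states have $f\ge\epsilon_k(H-D)\ge B_1+H$. No further expansion occurs.

By Lemma 4 and the proof of Lemma 5, every expanded state that belongs to a neuron belongs to a touched neuron. Its successors belong to neurons counted in the extent, or equal $s_{exit}$. This gives the bound on visited states.

A path that enters the goal from some $p_i$ costs more than
$$\epsilon_{k-1}H\ge\epsilon_kH+H/q>\epsilon_k(H+B_1).$$
Such a path is not $\epsilon_k$-suboptimal. All other paths to the goal end as stated. ■

#### A.3.2 Circuits and routers

Represent the bit 1 by firing. A neuron with only excitors computes OR. Given a *clock* neuron that fires in the current round, a neuron excited by the clock and inhibited by $u$ computes NOT $u$. A Boolean circuit of bounded fan-in thus becomes part of a net, with size and depth increased by constant factors.

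A *router* for $L$-bit addresses has one group of neurons for each binary string $\pi$ of length $j\le L$. The group consists of $\mathrm{tok}_\pi$ and of $\mathrm{bit}_{\pi,l}$ for $j<l\le L$. The *root* group, for the empty string, is driven from outside. For $j<L$ the connections are:

- $\mathrm{tok}_{\pi1}$ has excitor $\mathrm{bit}_{\pi,j+1}$.
- $\mathrm{tok}_{\pi0}$ has excitor $\mathrm{tok}_\pi$ and inhibitor $\mathrm{bit}_{\pi,j+1}$.
- For $v\in\{0,1\}$ and $l>j+1$, the neuron $\mathrm{bit}_{\pi v,l}$ has excitor $\mathrm{bit}_{\pi,l}$ and inhibitor $\mathrm{tok}_{\pi(1-v)}$.

This takes $2L$ levels above the root. For $|a|=L$, we call $\mathrm{tok}_a$ *leaf $a$*. The root *presents* $a$ if its token fires and its bit neurons spell $a$.

**Lemma 8** *If the root presents $a$, then leaf $a$ is the only leaf that fires, and $O(L^2)$ neurons of the router can be reached in at most two connections from its firing neurons. If no root neuron fires, nothing in the router fires.*

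**Proof:** By induction on $|\pi|$, the neuron $\mathrm{tok}_\pi$ fires iff $\pi$ is a prefix of $a$, and $\mathrm{bit}_{\pi,l}$ fires iff in addition $a_l=1$. Every connection leads from a group to a child or to its sibling. So $O(L)$ groups are reached, each of size at most $L+1$. The last claim holds because firing requires a firing excitor. ■

#### A.3.3 A hash function that requires rereading

Let $m=2^\lambda$ be large, let $\beta\ge2$ be a power of two, and assume that $r=m/\beta\ge m^{1/3}$. Take $m$ *rows* and $m$ *columns*, each divided into $\beta$ blocks of size $r$. Identify the columns with the vectors of $\mathbb F_2^\lambda$.

A *table* $T$ is a bipartite graph consisting of one perfect matching between each row block and each column block. It is $\beta$-regular and has $m\beta$ edges. There are $(r!)^{\beta^2}\ge(r/e)^{m\beta}$ tables. *Reading* a row reveals its neighbors.

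A random *key* $\kappa=(X,U,V,o)$ has four independent parts. The set $X$ contains each row independently with probability $1/(2\beta)$. The sets $U$ and $V$ are uniform subsets of the columns. The offset $o$ is uniform in $\mathbb F_2^{2\lambda}$. Let $Y$ be the set of columns adjacent to $X$ in $T$, and define
$$\Phi(T,\kappa)=o+\Big(\sum_{w\in Y\cap U}w,\ \sum_{w\in Y\cap V}w\Big).$$
Its $m^2$ possible values are called *addresses*.

We use the following case of Finner's inequality [6]. If events $\mathcal E_w$ are functions of independent random variables, and each variable is used by at most $s$ of the events, then $\Pr[\bigcap_w\mathcal E_w]\le\prod_w\Pr[\mathcal E_w]^{1/s}$.

**Lemma 9** *If $T$ and $T'$ share at most $m\beta/4$ edges, then*
$$\Pr_\kappa[\Phi(T,\kappa)=\Phi(T',\kappa)]\le m^{-2}+me^{-r/32}.$$

**Proof:** Let $Y,Y'$ be the two neighborhoods of $X$. If $Y\triangle Y'$ spans $\mathbb F_2^\lambda$, then the difference of the two hashes is uniform over the choice of $U$ and $V$. Otherwise $Y\triangle Y'$ misses the complement $W$ of some linear hyperplane. There are fewer than $m$ such sets $W$, so it suffices to bound this probability by $e^{-r/32}$ for each one.

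Let $\delta_w$ count the edges at column $w$ that are in $T$ but not in $T'$. Since $|W|=m/2$, we have $\sum_{w\in W}\delta_w\ge m\beta/4$. The two neighborhoods of $w$ have a union of size at most $2\beta$ and a symmetric difference of size $2\delta_w$. If $X$ meets the union in exactly one row, and that row is in the symmetric difference, then $w\in Y\triangle Y'$. Thus
$$\Pr[w\in Y\triangle Y']\ge\frac{2\delta_w}{2\beta}\Big(1-\frac1{2\beta}\Big)^{2\beta}\ge\frac{\delta_w}{4\beta}.$$
Each row affects at most $2\beta$ of these events. Finner's inequality gives
$$\Pr[W\cap(Y\triangle Y')=\emptyset]\le\exp\Big(-\sum_{w\in W}\frac{\delta_w}{8\beta^2}\Big)\le e^{-r/32}.\qquad■$$

**Lemma 10** *Let $\mathcal C$ be a set of at least $Z=2^{m\beta}r^{3m\beta/4}e^r$ tables, and let $Q_\kappa$ be the distribution of $\Phi(T,\kappa)$ for $T$ uniform in $\mathcal C$. The total variation distance of $Q_\kappa$ from uniform has expectation at most $m^2e^{-r/64}$ over $\kappa$.*

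**Proof:** A table is determined by choosing one of $r$ rows for each of the $m\beta$ pairs of a column and a row block. So at most $2^{m\beta}r^{3m\beta/4}$ tables share more than $m\beta/4$ edges with a given table. Two independent samples from $\mathcal C$ are this close with probability at most $e^{-r}$. By Lemma 9,
$$\mathbb E_\kappa\sum_a\big(Q_\kappa(a)-m^{-2}\big)^2=\mathbb E_\kappa\sum_aQ_\kappa(a)^2-m^{-2}\le2me^{-r/32}.$$
By Cauchy–Schwarz, the expected distance is at most $\frac m2\sqrt{2m}\,e^{-r/64}$. ■

Put $t=\lfloor10^{-4}r/\log\beta\rfloor$. The next lemma says that a short summary of the table, together with $t$ adaptively chosen rows, does not reveal the hash under a new key.

**Lemma 11** *Let $\mu$ be a function on tables with at most $r^{m\beta/8}$ values. Draw a uniform table $T$ and an independent key $\kappa$. Suppose a deterministic procedure receives $\mu(T)$ and $\kappa$, adaptively reads at most $t$ rows, and lists at most $t$ addresses. For large $m$, its list contains $\Phi(T,\kappa)$ with probability at most $2/m$.*

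**Proof:** We may assume that exactly $t$ distinct rows are read. Fix a set $R$ of $t$ rows. Partition the tables into classes according to $\mu(T)$ and the neighbors of the rows in $R$. There are at most $r^{m\beta/8+t\beta}$ classes. Since $t\le m/16$, the probability that $T$ lies in a class smaller than $Z$ is at most
$$\frac{r^{m\beta/8+t\beta}\,Z}{(r/e)^{m\beta}}\le e^r\big(2e\,r^{-1/16}\big)^{m\beta}\le e^{-r}$$
for large $m$.

The class and the key determine whether the procedure reads exactly $R$. If it does, they also determine its list. The list has mass at most $t/m^2$ under the uniform distribution. Applying Lemma 10 to each class of size at least $Z$ gives
$$\Pr[\text{reads }R\text{ and succeeds}]\le\frac t{m^2}\Pr[\text{reads }R]+m^2e^{-r/64}+e^{-r}.$$
The number of sets $R$ satisfies
$$\ln\binom mt\le t\ln\frac{em}t\le\frac{10^{-4}r}{\log\beta}\,\ln\big(10^4e\beta\log\beta\big)\le\frac r{128}.$$
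Summing over $R$ bounds the success probability by $t/m^2+2m^2e^{-r/128}$. This is at most $2/m$ for large $m$, because $r\ge m^{1/3}$. ■

#### A.3.4 Proof of Theorem 1

**The instance.** Draw a uniform table $T$. Independently draw a key $K(i,a)$ for every $i<k$ and every address $a$. Let $a_1$ be the all-ones address and define
$$a_{i+1}=\Phi(T,K(i,a_i)).$$

The net has $k$ routers with $L=2\lambda$, followed by one shared part. The inputs of the shared part are a clock, a neuron for each row, and a neuron for each bit of $U$, $V$ and $o$. For $i<k$, leaf $a$ of router $i$ excites the clock and the input neurons that spell $K(i,a)$. Each column has a neuron excited by its neighboring rows in $T$. The column neurons that fire therefore form the set $Y$.

A circuit then computes the bitwise complement of $\Phi$. It needs size $O(m)$ and depth $O(\log m)$. Indeed, for $v\in\{0,1\}^m$, the last coordinate of $\sum_wv_ww$ is the parity of one half of $v$. The other coordinates are obtained recursively from the XOR of the two halves.

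The root neurons of router $i$ are sources of round $i$. The token has no delayed inhibitor. The delayed inhibitor of bit $l$ is output $l$ of the circuit. By induction and Lemma 8, router $i$ presents $a_i$ in round $i$ and is silent in all other rounds. The only terminal neuron is leaf $a_k$ of router $k$.

The neurons and their levels can be fixed independently of $T$ and $K$, so the state names and the heuristic reveal nothing about them. The net halts in round $k$ and has depth $O(\log m)$. By Lemma 8, its extent is $O(m+k\log^2m)$.

**Parameters.** By Theorem 7, ARA\* visits at most $C(m+k\log^2m)$ states, for an absolute constant $C\ge1$. Let $m$ be the largest power of two not exceeding $n/(2C)$, and require $c_0\le1/(2C)$. This gives part 2. The net has $O(km^2\log m)$ neurons, so Lemma 3 gives part 1.

Let $\beta$ be the least power of two that is at least $50bn/m$. Then $\beta=\Theta(b)$. For large $n$ we have $r\ge m^{1/3}$, and the memory size $S=bn\log n$ satisfies
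$$2^Sm^5\le r^{m\beta/8}.\tag{3}$$
Set $J=(k-1)t$. For a small enough absolute constant $c_0$, we have $J\ge c_0kn/(b\log b)$. It remains to bound the success probability of a search with $J$ steps.

**Reduction to two events.** Append one step that expands the third state from the end of the output path, or an arbitrary state if there is none. By Theorem 7, a successful search now expands the body of the terminal neuron within $J+1$ steps.

Delete the edge from that body to $s_{exit}$. This does not affect the run before that body is first expanded, so we may analyze the run on the modified graph. In this graph, the successors of a row body depend only on that row of $T$. The successors of a leaf body in a router $i<k$ depend only on its key. All other successor lists are fixed.

Let $\tau_i$ be the first step that expands the body of leaf $a_i$ in router $i$, or $\infty$ if there is none. If $\tau_k\le J+1$, then for some $i<k$ one of the following holds:
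$$\text{(a)}\ \ \tau_{i+1}<\tau_i,\qquad\qquad\text{(b)}\ \ \tau_i<\tau_{i+1}\le\tau_i+t.$$
Otherwise we would have $\tau_k\ge1+(k-1)(t+1)>J+1$.

To bound these events, fix $i$ and sample the instance as follows. Draw $T$, a full array $K'$ of keys, and one more key $\kappa$, all independently. Compute $a_1,\dots,a_i$ from $T$ and $K'$. Obtain $K$ from $K'$ by replacing entry $(i,a_i)$ with $\kappa$. This gives the correct distribution, because $a_i$ depends only on $T$ and the keys of earlier routers.

Now $a_{i+1}=\Phi(T,\kappa)$. The time $\tau_i$ and the run before that step are determined by $T$, $K'$ and the random string.

**Event (a).** Condition on $T$, $K'$ and the random string. The offset in $\kappa$ makes $a_{i+1}$ uniform. Hence (a) has probability at most $\mathbb E[M_{i+1}]/m^2$, where $M_{i+1}$ counts the steps that expand leaf bodies of router $i+1$. Since $\sum_iM_{i+1}\le J+1$ in every run, these probabilities sum to at most $(J+1)/m^2\le k/m$.

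**Event (b).** Condition on $K'$ and the random string. Let $\mu(T)$ consist of $\tau_i$, $a_i$ and the memory just before step $\tau_i$. Use one special value when $\tau_i=\infty$. Since $J+1\le m^2$, this function has at most $2^Sm^5$ values. By (3), Lemma 11 applies to it.

From $\mu(T)$ and $\kappa$ we can replay steps $\tau_i,\dots,\min(\tau_i+t,J+1)$, reading a row of $T$ whenever a row body is expanded. The first replayed step expands a leaf body of router $i$. So we read at most $t$ rows and encounter at most $t$ leaves of router $i+1$. List the addresses of these leaves. Under (b), the list contains $\Phi(T,\kappa)$. By Lemma 11, (b) has probability at most $2/m$.

Summing over $i$, the search succeeds with probability at most $3k/m=O(1/\log^2n)$. ■

#### A.3.5 Proof of Theorem 2

Let $\Psi$ be a circuit with $\nu$ inputs and size $s$. We may assume that $\nu$ is large. Put
$$\nu_1=\lfloor\alpha\nu/(1+\alpha)\rfloor,\qquad\nu_2=\nu-\nu_1,\qquad k=2^{\nu_1}.$$
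The factors $3-i/k$ form a $(3,k)$-schedule ending at 2.

Build a net with one source per round and no delayed inhibitors. The source of round $i$ excites a clock and input neurons spelling the $i$-th assignment to the first $\nu_1$ variables. A shared circuit evaluates $\Psi$ on all $2^{\nu_2}$ completions and selects the first satisfying one by a binary tournament. It outputs a success bit and the full satisfying assignment, or all zeros if there is none. This circuit has size $2^{\nu_2}s^{O(1)}$ and depth $s^{O(1)}$. Its outputs form the root of a router with $L=\nu$. Leaf $a$ is terminal iff $\Psi(a)=1$.

Replace large fan-outs by balanced binary trees of neurons with one excitor each. Every neuron then feeds at most two others, so the graph has out-degree at most three. The depth, the size of the shared circuit and the size of each router group grow by at most a factor $s^{O(1)}$. By Lemma 3, $\omega=s^{O(1)}$.

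If $\Psi$ is satisfiable, the net halts, and the router is silent before the halting round. By Lemma 8 and Theorem 7, ARA\* visits at most $n$ states, for an explicit bound $n=2^{\nu_2}s^{O(1)}$ with $n\ge2^{\nu_2}$. In particular, $k\le n^\alpha$. Every 2-suboptimal path passes through a terminal leaf and so names a satisfying assignment.

We construct the graph outside the router explicitly, in time $ns^{O(1)}$. Inside the router, successors and heuristic values can be computed from state names in time $s^{O(1)}$, evaluating $\Psi$ when a leaf body is queried. Run the assumed algorithm for its stated time bound, and accept iff its output names an assignment that satisfies $\Psi$.

An unsatisfiable circuit is never accepted. A satisfiable one is accepted with probability at least $2/3$. Since $\delta\le\alpha\le1$ and $\nu_2\le\nu/(1+\alpha)+1$, the total time is
$$n^{1+\alpha-\delta}s^{O(1)}\le2^{(1-\delta/(1+\alpha))\nu}s^{O(1)}\le2^{(1-\delta/2)\nu}s^{O(1)}.\qquad■$$
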